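# Last-Iterate Rates of Variance-Reduced Primal-Dual Splitting: Sampled Gradients versus Sampled Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the last iterate of two variance-reduced splitting methods with constant stepsize. The problems are convex-concave, posed in real Hilbert spaces, and assumed solvable; no strong convexity or error bound is used. The method of Nguyen, Vũ and Papadimitriou samples two smooth finite sums and applies the linear coupling exactly. Under their stepsize condition, we prove that the Kuhn–Tucker residual of its $k$-th iterate is $o(1/\sqrt k)$, almost surely and in mean square. The exponent $1/2$ is optimal. If the coupling is sampled too, this rate fails however small the stepsize is, already on bilinear problems. For the double-loop variance-reduced extragradient method of Alacaoglu and Malitsky, with normalized squared stepsize $\delta\in]0,1[$, we prove a polynomial last-iterate rate for monotone, mean-square Lipschitz finite sums. The worst-case exponent of its mean squared residual lies between $1-C\delta$ and $1-c\delta$, where $c,C>0$ are absolute constants.

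**Keywords:** Variance reduction, Primal-dual splitting, Extragradient method, Last iterate, Lower bound.

**Mathematics Subject Classifications (2010):** 47H05, 49M29, 65K15, 90C15, 90C25.

## 1 Introduction

This paper asks how fast the iterates of variance-reduced methods solve the following problem, taken from [15].

**Problem 1.1** Let $\mathcal H,\mathcal G$ be real Hilbert spaces and $K\colon\mathcal H\to\mathcal G$ a bounded linear operator. Let $f,g$ be proper lower semicontinuous convex functions and $h,\ell$ differentiable convex functions, on $\mathcal H$ and $\mathcal G$ respectively. Find a saddle point of
$$G(x,v)=h(x)+f(x)+\langle Kx\mid v\rangle-g^\star(v)-\ell(v).$$

**Assumption 1.2**

(i) A saddle point $z^\star$ exists.

(ii) $h=\frac1n\sum_{i=1}^nh_i$ and $\ell=\frac1{n'}\sum_{j=1}^{n'}\ell_j$, where $h_i$ and $\ell_j$ are convex with $\mu_i$- and $\nu_j$-Lipschitz gradients.

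Here only gradients of convex functions are sampled. The next problem allows the coupling to be sampled as well.

**Problem 1.3** Let $A$ be the subdifferential of a proper lower semicontinuous convex function on a real Hilbert space $\mathcal Z$. Let $\xi$ be a random index with finitely many values. Suppose that $F=\mathsf EF_\xi\colon\mathcal Z\to\mathcal Z$ is monotone and that $\mathsf E\|F_\xi a-F_\xi b\|^2\le L^2\|a-b\|^2$ for all $a,b$. Find a zero $z^\star$ of $M=A+F$, assuming that one exists.

**Example 1.4** In Problem 1.1, let $h=\ell=0$ and let $K=\mathsf EK_\xi$ be a finite sum. This is Problem 1.3 with $F_\xi(x,v)=(K_\xi^\star v,-K_\xi x)$. Matrix games with row and column sampling are of this form.

The saddle points of Problem 1.1 are also the zeros of a maximally monotone operator $M$; see Section 2. In both problems we measure accuracy by
$$\operatorname{res}(z)=\operatorname{dist}(0,Mz).$$
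It controls the gap, since $G(x,v')-G(x',v)\le\operatorname{res}(x,v)\,\|(x,v)-(x',v')\|$.

For deterministic methods the answer is known. The last iterate has residual $O(1/\sqrt k)$ for the proximal point method [6], for averaged splitting schemes [10], and for the extragradient and reflected gradient methods [8, 9, 12]. Matching lower bounds appear in [11].

Variance reduction is meant to give a stochastic method the behavior of its deterministic model. It restores linear convergence under strong monotonicity [4, 15]. Without strong monotonicity it restores almost sure convergence, and the rate $O(1/k)$ for the average of all iterates [1, 2, 15]. To our knowledge, no rate has been published for the last iterate of these methods in the general convex-concave case.

**Challenges.** The deterministic proofs show that some residual decreases at every step. Sampling destroys this property, and the available results leave the following gaps.

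(i) The analysis in [15] bounds the variance by the Lagrangian gap. This makes the variance summable and gives weak convergence, but no rate for an individual iterate.

(ii) The analyses in [1, 2] bound sums over the whole run. They control the average or the best iterate.

(iii) The residual bounds in [7, 19] concern modified algorithms, with anchoring or regularization.

**Main objective.** We determine whether variance reduction restores the deterministic last-iterate rate. The answer depends on what is sampled.

**Contribution.** All results concern constant stepsizes $\gamma$ and epochs of fixed length $m$.

(i) *Sampled gradients.* For the algorithm of [15] with extrapolation parameter $1$, under the stepsize condition of that paper, $\operatorname{res}(z_k)=o(1/\sqrt k)$ almost surely and in mean square (Theorem 3.9). Explicit bounds are given. The key estimate bounds the entire future variance by quantities attached to the current stage of the run, with no reference to a solution.

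(ii) *Sampled coupling, upper bound.* For the double-loop method of [1] and every $\delta=m\gamma^2L^2<1$, the mean squared residual in epoch $N$ is $O(N^{-\beta})$, with $\beta>0$ and $\beta\ge1-C\delta$ (Theorem 3.11).

(iii) *Sampled coupling, lower bound.* For every $\delta\in]0,1]$ there are bilinear problems with two summands on which the exponent is at most $1-c\delta$ (Theorem 3.12). This holds for the method of [1], and for the method of [15] once $K$ is sampled. Hence the loss in (ii) has the right order.

**Structure.** Section 2 fixes notation. Section 3 states the algorithms, compares them with deterministic orbits, and proves the three theorems.

## 2 Preliminaries

We write $J_A=(\mathrm{Id}+A)^{-1}$, which is firmly nonexpansive when $A$ is maximally monotone. For Problem 1.1, set $\mathcal Z=\mathcal H\times\mathcal G$ and
$$A(x,v)=\partial f(x)\times\partial g^\star(v),\qquad \varphi(x,v)=h(x)+\ell(v),\qquad S(x,v)=(K^\star v,-Kx).$$
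Put $B=\nabla\varphi$ and $M=A+B+S$. The operator $S$ is skew and $\|S\|=\|K\|$. The operator $B$ is Lipschitz with constant $\mu=\max\{\frac1n\sum\mu_i,\frac1{n'}\sum\nu_j\}$, so $\|Ba-Bb\|^2\le\mu\langle Ba-Bb\mid a-b\rangle$.

The Bregman distance $D(a,b)=\varphi(a)-\varphi(b)-\langle Bb\mid a-b\rangle$ is convex in $a$. It satisfies $0\le D(a,b)\le\frac\mu2\|a-b\|^2$ and
$$\langle By-B\hat y\mid z-\hat z\rangle=D(z,\hat y)+D(\hat z,y)-D(z,y)-D(\hat z,\hat y).\tag{2.1}$$
Let $\xi=(i,j)$ be drawn with positive probabilities $q_iq'_j$, and define
$$B_\xi(x,v)=\Big(\frac{\nabla h_i(x)}{nq_i},\frac{\nabla\ell_j(v)}{n'q'_j}\Big),\qquad L_1=\max_{i,j}\Big\{\frac{\mu_i}{nq_i},\frac{\nu_j}{n'q'_j}\Big\}.$$

**Lemma 2.1** (cf. [17]) *We have $\mathsf EB_\xi=B$ and $\mathsf E\|B_\xi a-B_\xi b\|^2\le2L_1\min\{D(a,b),D(b,a)\}$.*

*Proof.* The first claim is immediate. By [5, Theorem 18.15], $\|\nabla h_i(x)-\nabla h_i(x')\|^2$ is at most $2\mu_i$ times the Bregman distance of $h_i$, taken in either order. Divide by $n^2q_i$ and sum over $i$. Do the same for $\ell$. □

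**Lemma 2.2** (see [10]) *If $(\rho_r)_{r\ge0}$ is nonnegative, nonincreasing and summable, then $(r+1)\rho_r\le\sum_j\rho_j$ and $r\rho_r\to0$.*

The samples $\xi_0,\xi_1,\dots$ are independent copies of $\xi$, and $\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1})$. Each iterate takes finitely many values. Epoch $s$ is the set $\mathcal K_s=\{sm,\dots,sm+m-1\}$. All algorithms below use the snapshots
$$w_0=z_0,\qquad w_{s+1}=\frac1m\sum_{k\in\mathcal K_s}z_{k+1}.\tag{2.2}$$
The positive constants $c,C$ may change from line to line. In Section 3.1 and Theorem 3.9 they depend only on the number $\kappa$ in (3.1). Elsewhere they are absolute.

## 3 Algorithms and convergence properties

### 3.1 Variance reduction step with sampled gradients

The following is [15, Algorithm 3.7] with constant stepsize and $\theta_k\equiv1$, each epoch continuing from the previous one.

**Algorithm 3.1** Let $m\ge1$, $\gamma>0$ and $z_{-1}=z_0\in\mathcal Z$. For $s\ge0$ and $k\in\mathcal K_s$, iterate
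$$\begin{cases}y_k=2z_k-z_{k-1}\\ z_{k+1}=J_{\gamma A}\big(z_k-\gamma(Sy_k+B_{\xi_k}y_k-B_{\xi_k}w_s+Bw_s)\big).\end{cases}$$

In this subsection Assumption 1.2 holds and
$$\kappa:=1-2\gamma\|K\|-4\gamma\mu>0,\qquad12\gamma L_1\le1.\tag{3.1}$$
Condition (3.38) of [15] implies (3.1). The error
$$e_k=B_{\xi_k}y_k-B_{\xi_k}w_s+Bw_s-By_k$$
has conditional mean zero, and $\mathsf E\|e_k\|^2\le\mathsf E\|B_{\xi_k}y_k-B_{\xi_k}w_s\|^2$.

An *exact orbit from time $r$* is a sequence $(\hat z_k)_{k\ge r-1}$ such that, for $k\ge r$,
$$\hat y_k=2\hat z_k-\hat z_{k-1},\qquad\hat z_{k+1}=J_{\gamma A}\big(\hat z_k-\gamma(S+B)\hat y_k\big).$$

**Lemma 3.2** *Let $(\hat z_k)$ be an $\mathcal F_r$-measurable exact orbit from time $r$, and put $V=\|\hat z_{r+1}-\hat z_r\|^2+\|\hat z_r-\hat z_{r-1}\|^2$.*

(i) *We have $\sup_{k\ge r-1}\|\hat z_{k+1}-\hat z_k\|^2+\sum_{k\ge r}\|\hat z_{k+1}-\hat y_k\|^2\le CV$.*

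(ii) *Put $d_k=z_k-\hat z_k$, $u_k=d_k-d_{k-1}$ and $U_k=\|u_k\|^2+\|u_{k+1}\|^2$. For $N>r$,*
$$\sum_{k=r}^{N-1}\mathsf E\Big[\frac\kappa8U_k+\gamma D(z_{k+1},\hat y_k)+\gamma D(\hat z_{k+1},y_k)\Big]\le\mathsf E\big[\|d_r\|^2+\|u_r\|^2+CV\big]+\gamma^2\sum_{k=r}^{N-1}\mathsf E\|e_k\|^2.$$

*Proof.* Put $b_k=By_k-B\hat y_k$. Since $y_k-\hat y_k=d_{k+1}-u_{k+1}+u_k$, monotonicity of $A$ and skewness of $S$ give
$$\|d_{k+1}\|^2-\|d_k\|^2+\|u_{k+1}\|^2\le2\gamma\langle S(u_{k+1}-u_k)\mid d_{k+1}\rangle-2\gamma\langle b_k+e_k\mid d_{k+1}\rangle.$$
Define $\mathcal E_k=\|d_k\|^2-2\gamma\langle Su_k\mid d_k\rangle+\frac12\|u_k\|^2$. Because $2\gamma\|K\|\le1$, it lies between $\frac16$ and $2$ times $\|d_k\|^2+\|u_k\|^2$. Using $2|\langle Su_k\mid u_{k+1}\rangle|\le\|K\|U_k$, we obtain
$$\mathcal E_{k+1}\le\mathcal E_k-\big(\tfrac12-\gamma\|K\|\big)U_k-2\gamma\langle b_k+e_k\mid d_{k+1}\rangle.\tag{3.2}$$

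(i) Inequality (3.2) also holds for any two exact orbits, with $e_k=0$. Cocoercivity of $B$ and Young's inequality give
$$-2\langle b_k\mid d_{k+1}\rangle\le\tfrac\mu2\|u_{k+1}-u_k\|^2\le\mu U_k.$$
Hence $\mathcal E_{k+1}\le\mathcal E_k-\frac\kappa2U_k$. Apply this to the orbits $(\hat z_{k+1})$ and $(\hat z_k)$. For this pair, $d_k=\hat z_{k+1}-\hat z_k$, $u_k=\hat z_{k+1}-\hat y_k$ and $\mathcal E_r\le6V$.

(ii) Put $a_k=\hat z_{k+1}-\hat y_k$, so that $z_{k+1}-y_k=u_{k+1}-u_k+a_k$. Young's inequality and $\gamma\mu\le\frac14$ yield
$$2\gamma\big(D(z_{k+1},y_k)+D(\hat z_{k+1},\hat y_k)\big)\le\big(2\gamma\mu+\tfrac\kappa4\big)U_k+C\|a_k\|^2.$$
The point that $z_{k+1}$ would equal if $e_k$ were zero is $\mathcal F_k$-measurable and lies within $\gamma\|e_k\|$ of $z_{k+1}$. Hence $-\mathsf E\langle e_k\mid d_{k+1}\rangle\le\gamma\mathsf E\|e_k\|^2$. Insert these two bounds and (2.1) into (3.2). Then sum over $k$, use (i), and divide by $2$. □

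From now on let
$$\Psi=\|z_0-z^\star\|^2+m\gamma^2L_1D(z_0,z^\star).$$

**Corollary 3.3** *We have $\sum_{k\ge0}\mathsf E\big[\|z_{k+1}-z_k\|^2+\gamma^2\|e_k\|^2\big]\le C\Psi$.*

*Proof.* Put $X=\gamma^2\sum_{k<N}\mathsf E\|e_k\|^2$ and $P=\gamma\sum_{k<N}\mathsf E[D(z_{k+1},z^\star)+D(z^\star,y_k)]$. Lemma 3.2(ii), for the constant orbit $z^\star$, gives $P\le\|z_0-z^\star\|^2+X$. Lemma 2.1 gives
$$\mathsf E\|e_k\|^2\le4L_1\mathsf E\big[D(z^\star,y_k)+D(w_s,z^\star)\big].$$
By (2.2) and convexity, $X\le4\gamma L_1P+4m\gamma^2L_1D(z_0,z^\star)$. Since $4\gamma L_1\le\frac13$, we get $X\le C\Psi$. The terms $U_k$ in Lemma 3.2(ii) then bound the increments. □

The next result is the main estimate. We replace the constant orbit by the exact orbit launched from the current state, together with its time shifts. The shifts are what allow us to control the averaged snapshot.

**Proposition 3.4** *For $r\ge0$, let $(\hat z_k)$ be the exact orbit with $\hat z_{r-1}=z_{r-1}$ and $\hat z_r=z_r$. Let $V_r$ and $U_k$ be the corresponding quantities of Lemma 3.2, and put $W_r=\sum_{k\ge r}(U_k+\gamma^2\|e_k\|^2)$. Then*
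$$\mathsf EW_r\le Cm^2\,\mathsf EV_r+C\gamma^2\sum_{k=r}^{r+2m-1}\mathsf E\|e_k\|^2.$$

*Proof.* Fix $N>r+2m$. Let $X$ and $X_0$ be the sums of $\gamma^2\mathsf E\|e_k\|^2$ over $r\le k<N$ and over $r\le k<r+2m$.

For $0\le\tau<2m$, the sequence $(\hat z_{k+\tau})_k$ is an exact orbit from time $r$. By Lemma 3.2(i), its initial terms in Lemma 3.2(ii) total at most $Cm^2V_r$. Therefore, with $Q=Cm^2\mathsf EV_r$,
$$\gamma\sum_{k=r}^{N-1}\mathsf E\big[D(z_{k+1},\hat y_{k+\tau})+D(\hat z_{k+\tau+1},y_k)\big]\le Q+X.\tag{3.3}$$
If $k\ge r+2m$ and $k\in\mathcal K_s$, then (2.2) and convexity give
$$D(w_s,\hat y_k)\le\frac1m\sum_{\tau=1}^{2m-1}D(z_{k-\tau+1},\hat y_k).$$
By (3.3), the sum of $\gamma\mathsf ED(w_s,\hat y_k)$ over $r+2m\le k<N$ is at most $2(Q+X)$.

For these $k$, split $B_{\xi_k}y_k-B_{\xi_k}w_s$ into three differences along the $\mathcal F_k$-measurable points $y_k,\hat z_{k+1},\hat y_k,w_s$. Apply Lemma 2.1 to each. The first is controlled by (3.3) with $\tau=0$, the second by Lemma 3.2(i), and the third by the bound just proved. Minkowski's inequality yields
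$$\sqrt X\le\sqrt{X_0}+(\sqrt2+2)\sqrt{\gamma L_1}\,\sqrt{Q+X}+C\sqrt{\mathsf EV_r}.$$
Since $(\sqrt2+2)/\sqrt{12}<0.99$, it follows that $X\le C(X_0+Q)$. Lemma 3.2(ii) gives the same bound for $\sum_{k=r}^{N-1}\mathsf EU_k$. Let $N\to\infty$. □

### 3.2 Variance reduction step with sampled coupling

We turn to Problem 1.3. The following is the Hilbertian case of the double-loop method [1, Algorithm 2].

**Algorithm 3.5** Let $m\ge2$, $\alpha=1-1/m$, $\gamma>0$ and $z_0\in\mathcal Z$. For $s\ge0$ and $k\in\mathcal K_s$, iterate
$$\begin{cases}\bar z_k=\alpha z_k+w_s/m\\ y_k=J_{\gamma A}(\bar z_k-\gamma Fw_s)\\ g_k=F_{\xi_k}y_k-F_{\xi_k}w_s+Fw_s\\ z_{k+1}=J_{\gamma A}(\bar z_k-\gamma g_k).\end{cases}$$

**Related work.** Algorithm 3.1 combines the reflected step of [14] with the estimator of [17]. Algorithm 3.5 also pulls each iterate toward the snapshot. This is what permits the stepsize range of [1], which we assume in this subsection:
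$$\delta:=m\gamma^2L^2<1.$$

Put $R=\|z_0-z^\star\|$ and $Y_s=\frac1m\sum_{k\in\mathcal K_s}\mathsf E\|y_k-w_s\|^2$. An *implicit orbit from epoch $r$* starts from a pair $(\hat z_{rm},\hat w_r)$ and follows
$$\hat z_{k+1}=J_{\gamma M}(\alpha\hat z_k+\hat w_s/m)\qquad(k\in\mathcal K_s),$$
with snapshots updated as in (2.2).

**Lemma 3.6** *Given an $\mathcal F_{rm}$-measurable implicit orbit from epoch $r$, put $d_k=z_k-\hat z_k$, $c_k=y_k-\hat z_{k+1}$, $\omega_s=w_s-\hat w_s$, and*
$$\Lambda_s=\alpha\|d_{sm}\|^2+\|\omega_s\|^2,\qquad\mathcal D_s=\sum_{k\in\mathcal K_s}\Big(\alpha\|c_k-d_k\|^2+\frac1m\|c_k-\omega_s\|^2\Big).$$
*Then $\mathsf E\Lambda_{s+1}+\mathsf E\mathcal D_s\le\mathsf E\Lambda_s+\delta Y_s$ for $s\ge r$. In particular, $\sum_{s\ge0}Y_s\le2R^2/(1-\delta)$.*

*Proof.* Put $\bar d=\alpha d_k+\omega_s/m$ and $\varepsilon=z_{k+1}-y_k$. The three resolvent steps provide elements of $Ay_k$, $Az_{k+1}$ and $A\hat z_{k+1}$. Add the subgradient inequalities around the cycle $y_k,z_{k+1},\hat z_{k+1}$. This gives
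$$\langle\bar d-c_k\mid\varepsilon\rangle+\langle d_{k+1}-\bar d\mid d_{k+1}\rangle+\gamma\langle g_k-Fw_s\mid\varepsilon\rangle+\gamma\langle g_k-F\hat z_{k+1}\mid c_k\rangle\le0.$$
Twice the sum of the first two terms equals $\|d_{k+1}\|^2-\|\bar d\|^2+\|c_k-\bar d\|^2+\|\varepsilon\|^2$. The last term has nonnegative mean, by monotonicity of $F$. Young's inequality on the third term gives
$$\mathsf E\|d_{k+1}\|^2\le\mathsf E\big[\|\bar d\|^2-\|c_k-\bar d\|^2\big]+\frac\delta m\mathsf E\|y_k-w_s\|^2.$$
The bracket is affine in $\bar d$, so it equals
$$\alpha\big(\|d_k\|^2-\|c_k-d_k\|^2\big)+\tfrac1m\big(\|\omega_s\|^2-\|c_k-\omega_s\|^2\big).$$
Sum over $\mathcal K_s$ and use $\|\omega_{s+1}\|^2\le\frac1m\sum_{k\in\mathcal K_s}\|d_{k+1}\|^2$. For the last claim take the constant orbit $z^\star$, for which $\mathsf E\mathcal D_s\ge Y_s$. □

**Lemma 3.7** *For an implicit orbit put $b_s=\hat w_{s+1}-\hat w_s$ and*
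$$\lambda_s=\big(\alpha\|\hat z_{(s+1)m}-\hat z_{sm}\|^2+\|b_s\|^2\big)^{1/2},\qquad\hat Y_s=\frac1m\sum_{k\in\mathcal K_s}\|\hat z_{k+1}-\hat w_s\|^2.$$
*Then $(\lambda_s)$ is nonincreasing. With $\sigma_s=(\lambda_s^2-\lambda_{s+1}^2)^{1/2}$, the following hold.*

(i) *$\|b_{s+1}-b_s\|\le\sigma_s$ and $\big|\lambda_s-\sqrt{1+\alpha}\,\|b_s\|\big|\le3\sigma_s$.*

(ii) *$\hat Y_s+\sum_{k\in\mathcal K_s}\|\hat z_{k+1}-\alpha\hat z_k-\hat w_s/m\|^2\le C\lambda_s^2$.*

(iii) *$\|b_s\|^2\le\hat Y_s$ and $\lambda_{s+1}^2\le C(\hat Y_s+\hat Y_{s+1})$.*

*Proof.* (i) For $0\le j\le m$ put $p_j=\hat z_{(s+1)m+j}-\hat z_{sm+j}$. Firm nonexpansiveness gives $\|p_{j+1}\|^2\le\langle p_{j+1}\mid\alpha p_j+b_s/m\rangle$. Consequently
$$\Theta_j=\alpha\|p_j\|^2+\frac1m\sum_{i=1}^j\|p_i\|^2+\Big(1-\frac jm\Big)\|b_s\|^2$$
satisfies $\Theta_{j+1}\le\Theta_j-\frac1m\|p_{j+1}-b_s\|^2$. We have $\Theta_0=\lambda_s^2$. Since $b_{s+1}$ is the mean of $p_1,\dots,p_m$, we also have $\Theta_m\ge\lambda_{s+1}^2$. Thus
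$$\frac1m\sum_{j=1}^m\|p_j-b_s\|^2\le\lambda_s^2-\lambda_{s+1}^2.$$
This proves monotonicity and the first inequality.

Choose $j\ge1$ with $\|p_j-b_s\|\le\sigma_s$. Then $0\le\lambda_s-\sqrt{\Theta_j}\le\sigma_s$. Minkowski's inequality gives $\big|\sqrt{\Theta_j}-\sqrt{1+\alpha}\|b_s\|\big|\le\sqrt2\sigma_s$, and the second inequality follows.

(ii) In epoch $s$ the orbit iterates an $\alpha$-contraction. Let $q$ be its fixed point. Since $\alpha^m\le\frac12$,
$$\|\hat z_{sm}-q\|\le2\|\hat z_{(s+1)m}-\hat z_{sm}\|\le C\lambda_s.$$
All points of the epoch, and hence $\hat w_{s+1}$ and $\hat w_s$, lie within $C\lambda_s$ of $q$. This bounds $\hat Y_s$. Firm nonexpansiveness also gives
$$\big\|(\alpha\hat z_k+\hat w_s/m-\hat z_{k+1})-(\hat w_s-q)/m\big\|^2\le\|\hat z_k-q\|^2-\|\hat z_{k+1}-q\|^2.$$
Summing over $\mathcal K_s$ bounds the second term.

(iii) The first inequality is Jensen's. Let $j=\lfloor m/2\rfloor\ge m/3$. Among the $j$ disjoint pairs $(\hat z_k,\hat z_{k+j})$ with $sm<k\le sm+j$, one has both points within $(3\hat Y_s)^{1/2}$ of $\hat w_s$. Since $\alpha^j\le e^{-1/3}$, this $k$ satisfies $\|\hat z_k-q\|^2\le C\hat Y_s$. Hence $\|\hat z_{(s+1)m}-\hat w_s\|^2\le C\hat Y_s$. Apply this in epochs $s$ and $s+1$, and use the first inequality. □

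**Corollary 3.8** *Launch the implicit orbit from $(z_{rm},w_r)$. Let $N>r$ and $\Sigma=\sum_{s=r}^NY_s$. With $s$ ranging over $r,\dots,N$,*
$$\max_s\mathsf E\|\omega_{s+1}\|^2\le\delta\Sigma,\qquad\sum_s\mathsf E\mathcal D_s\le\delta\Sigma,\qquad\sum_s\mathsf E\|\omega_{s+1}-\omega_s\|^2\le3\delta\Sigma,\tag{3.4}$$
$$(1-\sqrt\delta)^2\Sigma\le\sum_s\mathsf E\hat Y_s\le4\Sigma,\qquad\mathsf E\lambda_{r+1}^2\le C(Y_r+Y_{r+1}).\tag{3.5}$$
*Moreover, for every $s\ge1$,*
$$\mathsf E\|w_{s+1}-w_s\|^2\le3Y_s,\qquad\gamma^2\sum_{k\in\mathcal K_s}\mathsf E\operatorname{res}(y_k)^2\le C(Y_{s-1}+Y_s).\tag{3.6}$$

*Proof.* Since $\Lambda_r=0$, Lemma 3.6 gives the first two bounds in (3.4).

Nonexpansiveness gives $\mathsf E\|z_{k+1}-y_k\|^2\le\frac\delta m\mathsf E\|y_k-w_s\|^2$. The increment $\omega_{s+1}-\omega_s$ is the mean over $\mathcal K_s$ of $(c_k-\omega_s)+(z_{k+1}-y_k)$. Likewise $w_{s+1}-w_s$ is the mean of $(y_k-w_s)+(z_{k+1}-y_k)$. This proves the third bound in (3.4) and the first in (3.6).

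Since $c_k-\omega_s=(y_k-w_s)-(\hat z_{k+1}-\hat w_s)$, Minkowski's inequality gives the first part of (3.5). Its case $N=r+1$ and Lemma 3.7(iii) give the second part.

Finally, $\gamma\operatorname{res}(y_k)\le\|y_k-\bar z_k\|+\gamma L\|y_k-w_s\|$, and
$$y_k-\bar z_k=(c_k-\alpha d_k-\omega_s/m)+(\hat z_{k+1}-\alpha\hat z_k-\hat w_s/m).$$
Over $\mathcal K_s$, the squared norms of these two terms sum to at most $\mathcal D_s$ and $C\lambda_s^2$, respectively. Apply (3.4) and (3.5) with $r=s-1$ and $N=s$. □

### 3.3 Convergence results

**Theorem 3.9** *Suppose that Assumption 1.2 and (3.1) hold, and let $(z_k)$ be generated by Algorithm 3.1. For every integer $b\ge1$,*
$$\sum_{r\ge0}\mathsf E\Big[\sup_{k\ge r}\frac1b\sum_{j=k+1}^{k+b}\operatorname{res}(z_j)^2\Big]\le C\Big(1+\frac{m^2}b\Big)\frac\Psi{\gamma^2},\tag{3.7}$$
*where $C$ depends only on $\kappa$. In particular:*

(i) *$k\operatorname{res}(z_k)^2\to0$ almost surely and in expectation.*

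(ii) *For $k\ge1$, $\ \mathsf E\sup_{j\ge k}\operatorname{res}(z_j)^2\le Cm^2\Psi/(\gamma^2k)$.*

(iii) *For $s\ge1$, $\ \frac1m\sum_{k\in\mathcal K_s}\mathsf E\operatorname{res}(z_{k+1})^2\le C\Psi/(\gamma^2s)$.*

*Proof.* The vector
$$(z_k-z_{k+1})/\gamma+(B+S)z_{k+1}-(B+S)y_k-e_k$$
belongs to $Mz_{k+1}$. In the notation of Proposition 3.4, Lemma 3.2(i) therefore gives, for $k\ge r$,
$$\gamma^2\operatorname{res}(z_{k+1})^2\le C\big(\|z_{k+1}-z_k\|^2+\|z_k-z_{k-1}\|^2+\gamma^2\|e_k\|^2\big)\le C\big(V_r+U_k+\gamma^2\|e_k\|^2\big).$$
So the supremum in (3.7) is at most $C(V_r+W_r/b)/\gamma^2$.

Since $\|\hat z_{r+1}-z_{r+1}\|\le\gamma\|e_r\|$, Corollary 3.3 gives $\sum_r\mathsf EV_r\le C\Psi$. Proposition 3.4 and Corollary 3.3 then give $\sum_r\mathsf EW_r\le Cm^2\Psi$. This proves (3.7).

The suprema are nonincreasing in $r$. Apply Lemma 2.2, pathwise and in expectation, with $b=1$ for (i) and (ii), and with $b=m$ for (iii). □

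**Remark 3.10**

(i) The proof works for any maximally monotone $A$ and any bounded skew $S$, provided $M$ has a zero.

(ii) The power of $k$ is optimal. Take $G(x,v)=\theta xv/\gamma$ on $\mathbb R^2$ and write $z=x+\mathrm iv$. Then $z_{k+1}=z_k+\mathrm i\theta(2z_k-z_{k-1})$. If $2\theta=\sin2\psi$, the characteristic roots are $e^{\mathrm i\psi}\cos\psi$ and $\mathrm ie^{-\mathrm i\psi}\sin\psi$. The choice $\psi=k^{-1/2}$ gives $\gamma^2\operatorname{res}(z_k)^2\sim|z_0|^2/(ek)$.

When the coupling is sampled, (3.4) takes the place of Proposition 3.4. It bounds the noise only by a fraction $\delta$ of the future motion. This costs a factor $1+C\delta$ each time the remaining horizon is halved.

**Theorem 3.11** *Apply Algorithm 3.5 to Problem 1.3 with $0<\delta<1$. For every $N\ge1$,*
$$\gamma^2\sum_{k\in\mathcal K_N}\mathsf E\operatorname{res}(y_k)^2\le\frac{C_\delta R^2}{N^\beta},\qquad\beta=\max\big\{c(1-\sqrt\delta)^2,\ 1-C\delta\big\},$$
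*where $c,C$ are absolute and $C_\delta$ depends only on $\delta$.*

*Proof.* By (3.6) it suffices to bound $Y_N$.

*Step 1: a positive exponent.* Put $\Sigma(r)=\sum_{s=r}^NY_s$. For $r<N$, Lemma 3.7(ii), monotonicity of $(\lambda_s)$ and (3.5) give
$$(1-\sqrt\delta)^2\Sigma(r)\le C(N-r)(Y_r+Y_{r+1}).$$
Hence $\Sigma(r+2)\le\big(1-\frac{2\beta_0}{N-r}\big)\Sigma(r)$, where $\beta_0=c(1-\sqrt\delta)^2$. Iterating over $r=N-2,N-4,\dots$ gives $Y_N\le(N/2)^{-\beta_0}\Sigma(0)$. Lemma 3.6 bounds $\Sigma(0)$.

*Step 2: one dyadic scale.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $]-\infty,1]$ and $1$ on $[2,\infty[$. For $t$ a power of two, define
$$\pi^t_s=\chi\Big(\frac{N-s+1}t\Big)-\chi\Big(\frac{N-s}t\Big),\qquad\Pi_t=\sum_s\pi^t_s\,\mathsf E\|w_{s+1}-w_s\|^2,\qquad X_t=\frac1t\sum_{N-t<s\le N}Y_s.$$
The weights $\pi_s^t$ lie in $[0,C/t]$, sum to one, and vanish unless $N-2t<s\le N-t$. We claim that, for $2/\delta\le t\le N/4$,
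$$X_t\le C\Pi_t+C\delta X_{4t},\qquad\Pi_{t/2}\le\Pi_t+C\delta X_{4t}.\tag{3.8}$$

Put $Z=4tX_{4t}$. Choose $r$ with $N-4t<r<N-2t$ and $Y_r+Y_{r+1}\le Z/t$. Launch the implicit orbit from $(z_{rm},w_r)$. All sums in this step run over $r<s\le N$, unless indicated otherwise. The bounds (3.4) hold with $Z$ in place of $\Sigma$, and (3.5) gives
$$\sum\mathsf E\sigma_s^2\le CZ/t,\qquad\sum\mathsf E\|b_s\|^2\le4Z.\tag{3.9}$$

We have $Y_s\le2\mathsf E\hat Y_s+2\mathsf E\mathcal D_s$. Lemma 3.7(ii) and monotonicity of $(\lambda_s)$ therefore give
$$X_t\le C\sum\pi_s^t\,\mathsf E\lambda_s^2+2\delta Z/t.$$
Also $\lambda_s^2\le4\|b_s\|^2+18\sigma_s^2$ and $w_{s+1}-w_s=b_s+(\omega_{s+1}-\omega_s)$. The first inequality in (3.8) now follows from (3.4), (3.9) and $1/t\le\delta$.

For the second inequality put $a_s=\pi^{t/2}_s-\pi^t_s$. Then $a_s=\Gamma_{s-1}-\Gamma_s$, where $\Gamma_s=\phi((N-s)/t)$ and $\phi(x)=\chi(2x)-\chi(x)\ge0$. A nonnegative smooth function satisfies $(\phi')^2\le2\phi\sup|\phi''|$. Hence
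$$a_s^2\le C(\Gamma_s+t^{-2})/t^2,\qquad|a_s|\le C/t,\qquad|a_s-a_{s+1}|\le C/t^2.$$
Put $\Xi=\sum(\Gamma_s+t^{-2})\,\mathsf E\sigma_s^2$ and expand
$$\Pi_{t/2}-\Pi_t=\sum a_s\mathsf E\|b_s\|^2+2\sum a_s\mathsf E\langle b_s\mid\omega_{s+1}-\omega_s\rangle+\sum a_s\mathsf E\|\omega_{s+1}-\omega_s\|^2.$$

For the first sum, summation by parts gives $\sum a_s\lambda_s^2=-\sum\Gamma_s\sigma_s^2$. Lemma 3.7(i) gives
$$\big|(1+\alpha)\|b_s\|^2-\lambda_s^2\big|\le C\sigma_s(\|b_s\|+\sigma_s).$$
By (3.9) and the Cauchy–Schwarz inequality, the first sum is at most
$$-\Xi/2+C\sqrt{\Xi Z}/t+CZ/t^2.$$

Summation by parts turns the second term into
$$2\sum\mathsf E\big\langle a_s(b_s-b_{s+1})+(a_s-a_{s+1})b_{s+1}\ \big|\ \omega_{s+1}\big\rangle.$$
There are at most $4t$ summands. By Lemma 3.7(i), (3.4) and (3.9), this is at most
$$C\sqrt{\delta Z}\,\big(\sqrt{\Xi/t}+\sqrt Z/t^{3/2}\big).$$

The third sum is at most $C\delta Z/t$. Young's inequality absorbs the terms containing $\sqrt\Xi$ into $-\Xi/2$. What remains is at most $C(\delta+1/t)Z/t$, which proves (3.8).

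*Step 3: iteration.* Let $T$ be the largest power of two not exceeding $N$. If $T<8/\delta$, the claim follows from Lemma 3.6. Otherwise put $x_i=X_{T/2^i}$, and let $I$ be the last index with $T/2^I\ge2/\delta$.

By (3.6), $\Pi_{T/4}\le Cx_0$. Hence (3.8) gives $x_i\le Cx_0+C\delta\sum_{j<i}x_j$ for all $i\le I$. It follows that $x_I\le Cx_0(1+C\delta)^I\le Cx_0N^{C\delta}$. Finally, $Y_N\le4x_I/\delta$ and $x_0\le4R^2/((1-\delta)N)$. □

#### 3.3.1 Particular case: $G$ is bilinear

We now show that the loss in Theorem 3.11 really occurs. Consider Example 1.4 with $f=g^\star=0$ and $K=\frac12(K_++K_-)$, where $\xi$ is a uniform sign. We treat Algorithm 3.5 together with the version of Algorithm 3.1 that samples $K$:
$$y_k=2z_k-z_{k-1},\qquad z_{k+1}=z_k-\gamma(F_{\xi_k}y_k-F_{\xi_k}w_s+Fw_s).\tag{3.10}$$

**Theorem 3.12** *Fix either Algorithm 3.5 or (3.10). Let $m\ge2$ and $\gamma,L>0$ satisfy $\delta=m\gamma^2L^2\le1$. For every sufficiently large $N$, there are real matrices $K_\pm$ with $\|K_\pm\|\le L$ and a unit vector $z_0$ such that*
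$$(\forall k\in\mathcal K_N)\qquad\min\big\{\mathsf E\operatorname{res}(y_k)^2,\ \mathsf E\operatorname{res}(z_k)^2\big\}\ge\frac c{(m\gamma)^2}\,N^{-1+c\delta},$$
*where $c>0$ is absolute. Moreover, there is a single problem of this form on separable Hilbert spaces, with a fixed starting point, for which neither mean squared residual is $O(k^{-1+c\delta/2})$.*

The idea is as follows. A slowly rotating vector can record how much time remains before epoch $N$. The sampled part of the coupling reads this clock and sends noise into a mode whose lifetime equals the remaining time. That mode carries its own clock, so the gains multiply.

We first describe a single frequency. On $\mathbb C$, replace $\gamma F$ and every $\gamma F_\xi$ by multiplication by $-\mathrm i\theta$. An *input at time $j\ge0$* means starting from zero and adding $1$ to $z_{j+1}$. An *input at time $-1$*, which we assign to epoch $-1$, means starting from $z_0=1$. For $k>j$ with $k\in\mathcal K_s$, let $R_{j,k}(\theta)$ be the resulting value of $y_k-w_s$. Let $O_{j,k}(\theta)$ be the resulting value of the output, which is either $y_k$ or $z_k$. Both are polynomials in $\theta$.

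**Lemma 3.13** *There are $\varrho<1$ and finitely many functions $\lambda,\eta_j,r_k,o_k$, analytic near $0$, with the following properties. If $j$ and $k$ lie in different epochs with exactly $s$ whole epochs between them, then, uniformly for small $\theta$,*
$$R_{j,k}=\lambda^s\eta_jr_k+O(\varrho^s),\qquad O_{j,k}=\lambda^s\eta_jo_k+O(\varrho^s).$$
*Moreover, $\log\lambda=\mathrm ic_1\theta+c_2\theta^2+O(\theta^3)$, where $c_1\in[m/2,m]$ and $c_2\in[-3m^2,3m^2]$, and*
$$\eta_j(0)\in[\tfrac12,1],\qquad o_k(0)=1,\qquad r_k(0)=0,\qquad\sum_{k\text{ in an epoch}}|r_k'(0)|^2\ge mc_1^2.$$

*Proof.* One epoch acts on the state by a matrix $T(\theta)$ that is polynomial in $\theta$. The state is $(z_{sm},w_s)$ for Algorithm 3.5 and $(z_{sm-1},z_{sm},w_s)$ for (3.10). In the first case $T(0)$ is a positive stochastic matrix. In the second it is a stochastic matrix of rank one.

Thus $1$ is a simple dominant eigenvalue of $T(0)$. It continues analytically to an eigenvalue $\lambda(\theta)$, whose eigenvector we normalize by $w=1$. Let $r_k$ and $o_k$ be the values of $y_k-w$ and of the output during an epoch started at this eigenvector. Let $\eta_j$ be the coefficient of the eigenvector in the state at the start of the epoch following the input. These functions depend on $k$ and on $j\ge0$ only modulo $m$. The spectral decomposition gives both expansions, with $o_k(0)=1$, $r_k(0)=0$ and $\eta_{-1}(0)=1$.

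For (3.10), we have $\eta_j(0)=1$. Remark 3.10(ii) gives $c_1=m$ and $c_2=-m/2$.

For Algorithm 3.5, number the points of an epoch from $0$ to $m$. Summing the recursion shows that $\alpha z_{sm}+w_s$ increases over the epoch by $\mathrm i\theta\sum_ky_k$, plus any input. Hence $\eta_j(0)=1/(1+\alpha)$ for $j\ge0$, and along the eigenvector
$$(\lambda-1)(\alpha z_0+1)=\mathrm i\theta\sum_{k=0}^{m-1}y_k.\tag{3.11}$$
Therefore $c_1=m/(1+\alpha)$. Write $z_k=1+\mathrm i\theta\zeta_k+O(\theta^2)$. Then
$$\zeta_{k+1}=\alpha\zeta_k+1,\qquad\zeta_m=\zeta_0+c_1,\qquad y_k=1+\mathrm i\theta\zeta_{k+1}+O(\theta^2).$$
It follows that $\zeta_k=m-\alpha^kc_1/(1-\alpha^m)\in[-m,m]$. Expanding (3.11) gives
$$c_2=\frac{c_1\alpha\zeta_0-\sum_{k=1}^m\zeta_k}{1+\alpha}+\frac{c_1^2}2\in[-3m^2,3m^2].$$

In both methods, $z_{k+1}-y_k=O(\theta^2)$ along the eigenvector. By (2.2), the mean of $r_k$ over an epoch is thus $\lambda-1+O(\theta^2)$. So the mean of $r_k'(0)$ is $\mathrm ic_1$, and the last inequality follows from Cauchy–Schwarz. □

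*Proof of Theorem 3.12.* We construct Hermitian matrices $H,Q$ of norm at most $L/2$ and take $F_\pm=-\mathrm i(H\pm Q)$. This suffices for the following reason. The maps $F_\pm$ are skew on the underlying real space. With $K_\pm=-F_\pm$, the operators of Example 1.4 are $(x,v)\mapsto(F_\pm v,F_\pm x)$, and they act as $F_\pm$ on the invariant subspace $x=v$.

Below, $o(1)$ refers to $N\to\infty$ with $m,\gamma,L$ fixed.

*Step 1: construction.* Put $a_0=\lfloor N^{1/3}\rfloor$ and $p=\lfloor N/a_0\rfloor$. For $0\le a\le a_0$, define the window of epochs
$$I_a=\{s\in\mathbb Z: N-ap-p/4<s\le N-ap\}.$$
Then $N\in I_0$, and $-1\in I_{a_0}$ for large $N$.

A *node of depth $d$* is a sequence of integers $\nu=(a_0>a_1>\dots>a_d\ge1)$. Attach to it the space $\mathcal Z_\nu=\mathbb C^a$, where $a=a_d$. Let $\mathcal Z$ be the orthogonal sum of these spaces.

On $\mathcal Z_\nu$ let $\gamma H=\operatorname{diag}(\theta_{a,0},\dots,\theta_{a,a-1})$, where the small numbers $\theta_{a,l}$ are defined by
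$$\arg\lambda(\theta_{a,l})=\frac1{\sqrt{ap}}+\frac{2\pi l}{ap}.$$
Since $a_0/p\to0$, we have, uniformly in $a$ and $l$,
$$\theta_{a,l}=\frac{1+o(1)}{c_1\sqrt{ap}}.\tag{3.12}$$
In particular $\|H\|\le L/2$ for large $N$.

The vectors $f_{\nu,b}=a^{-1/2}(e^{-2\pi\mathrm ilb/a})_{0\le l<a}$, for $0\le b<a$, form an orthonormal basis of $\mathcal Z_\nu$. Define a partial isometry $U$ by
$$Uf_{\nu,0}=0,\qquad Uf_{\nu,b}=f_{(\nu,b),0}\quad(1\le b<a).$$
Put $Q=\frac L4(U+U^*)$ and $z_0=f_{(a_0),0}$.

*Step 2: one transfer.* Let $\nu$ end in $a$, and let $0\le b<a$. Take $j$ in an epoch of $I_a$ and $k$ in an epoch of $I_b$. The number of whole epochs between them is $s=(a-b+x)p$ with $|x|\le\frac13$. Thus $p/2\le s\le2ap$.

By (3.12) and Lemma 3.13,
$$|\lambda(\theta_{a,l})|^s=(1+o(1))\,|\lambda(\theta_{a,0})|^s,\qquad|\lambda(\theta_{a,0})|^s\ge e^{-25}.$$
The terms $O(\varrho^s)$ are negligible. Therefore
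$$R_{j,k}(\theta_{a,l})=\lambda(\theta_{a,0})^s\,\theta_{a,0}\,e^{2\pi\mathrm il(x-b)/a}\big(\eta_j(0)r_k'(0)+o(1)\big).$$
The numbers $e^{2\pi\mathrm ilx/a}$, $0\le l<a$, lie in an arc of length at most $2\pi/3$. Their mean thus has modulus at least $\frac12$.

Take the inner product with $f_{\nu,b}$, and sum its squared modulus over all iterations $k$ in the epochs of $I_b$. There are at least $p/5$ such epochs. Uniformly in $j$, we obtain
$$\Big(\frac{\gamma L}4\Big)^2\sum_k\big|\langle R_{j,k}(\gamma H)f_{\nu,0}\mid f_{\nu,b}\rangle\big|^2\ge c\,\gamma^2L^2\,p\,\frac{mc_1^2}{c_1^2\,ap}=\frac{c\delta}a.\tag{3.13}$$
For $k\in\mathcal K_N$, the expansion of $O_{j,k}$ gives in the same way
$$\|\gamma H\,O_{j,k}(\gamma H)f_{\nu,0}\|^2\ge\frac c{m^2ap}.\tag{3.14}$$

*Step 3: summing the transfers.* In both methods, sampling adds the input $\mathrm i\gamma\xi_jQ(y_j-w_s)$ at time $j\in\mathcal K_s$ to the recursion driven by $H$. The output at time $k$ is therefore a multilinear polynomial in $\xi_0,\dots,\xi_{k-1}$. Its constant term is $O_{-1,k}(\gamma H)z_0$. For $j_1<\dots<j_d$, the coefficient of $\xi_{j_1}\cdots\xi_{j_d}$ is
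$$O_{j_d,k}(\gamma H)\,(\mathrm i\gamma Q)\,R_{j_{d-1},j_d}(\gamma H)\cdots(\mathrm i\gamma Q)\,R_{-1,j_1}(\gamma H)\,z_0.$$

Distinct monomials are orthonormal, and $\operatorname{res}(z)=\|Hz\|$. So the mean squared residual is a sum of nonnegative terms, indexed by a monomial and a node.

For each node $\nu=(a_0>\dots>a_d)$, keep only the monomials of degree $d$ in which $j_i$ lies in an epoch of $I_{a_i}$ for every $i$. To reach depth $d$ with $d$ factors $Q$, each factor must act through $U$, along the unique path to $\nu$. The corresponding component is thus a product of the quantities estimated in Step 2.

Apply (3.14), and then (3.13) to the sums over $j_d,\dots,j_1$ in turn. For $k\in\mathcal K_N$ and either output,
$$\gamma^2\,\mathsf E\operatorname{res}^2\ \ge\ \sum_\nu\frac c{m^2a_dp}\prod_{i=0}^{d-1}\frac{c\delta}{a_i}\ =\ \frac c{m^2a_0p}\prod_{a=1}^{a_0-1}\Big(1+\frac{c\delta}a\Big).$$
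We may assume $c\le1$. Then $1+c\delta/a\ge(1+1/a)^{c\delta}$, so the product is at least $a_0^{c\delta}$. Since $a_0p\le N$ and $a_0\ge N^{1/3}/2$, the first claim follows.

For the second claim, take the orthogonal sum of these problems over $N=2^i$ with $i$ large, and scale the $i$-th starting point by $1/i$. The blocks evolve separately. In epoch $N=2^i$, the mean squared residual is at least $c(im\gamma)^{-2}N^{-1+c\delta}$. □

**Remark 3.14** Let $\beta^\star$ be the supremum of the exponents $\beta$ such that Algorithm 3.5 satisfies $\mathsf E\operatorname{res}(y_k)^2=O(k^{-\beta})$ on every instance of Problem 1.3. Theorems 3.11 and 3.12 give, for all $m\ge2$ and $0<\delta<1$,
$$\beta^\star>0,\qquad c\delta\le1-\beta^\star\le C\delta.$$
The problems of Theorem 3.12 are also instances of Problem 1.1. If $2\gamma L<1$, Algorithm 3.1 solves them with squared residual $o(1/k)$ when $K$ is applied exactly. The slower rate of (3.10) on them is therefore caused by sampling $K$.

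#### 3.3.2 Related methods

Comparing a deterministic orbit with its own shift, as in Lemmas 3.2(i) and 3.7(i), is classical [6, 10]. For a constant orbit, Lemma 3.2(ii) is close to the basic estimate of [15], and Lemma 3.6 reduces to that of [1]. What is new here is the use of moving orbits, which leads to Proposition 3.4 and to (3.8).

Step 1 in the proof of Theorem 3.11 is a suffix-sum argument in the spirit of [16]. Upper bounds with a stepsize-dependent exponent were obtained in [3] for stochastic gradient descent in convex minimization under interpolation. Theorem 3.12 shows that, for the two methods with sampled coupling, such a dependence cannot be avoided.

The last-iterate results of [13, 18] concern general stochastic oracles and other algorithms. The anchored and regularized methods of [7, 19] have better oracle complexity for the residual than the bounds above; our results describe the unmodified iterations. We do not claim that the dependence on $m$ in Theorem 3.9 is optimal, and we do not treat variable stepsizes or epochs of random length.
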